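# Sharp Worst-Case Review-Period Sensitivity in Multiclass Fluid Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When capacity in a multiclass fluid queue can be reassigned only every $\delta$ time units, the optimal linear holding cost $v(\delta)$ need not be monotone in $\delta$. We ask how much a change of review period, in either direction, can cost. For every $s>0$ we determine the supremum of $v(s\delta)/v(\delta)$ over all numbers of classes, rates, cost coefficients, initial states, and finite horizons. Shortening the period raises the cost by a factor of at most $1.09555\ldots$, an explicit algebraic number. Lengthening it by a factor $s$ raises the cost by a factor of at most $s^{2/3}$. The elasticity of $v$ lies in $[1-\sqrt3,\,2/3]$, and $v$ is Lipschitz with constant half the initial holding-cost rate. All of these constants are sharp for two classes. The same bounds hold for the infinite-horizon total cost in fluid networks where service does not increase the expected holding-cost rate of a job.

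## 1. Introduction

In many service systems, capacity is committed for a whole shift. Chan et al. (2021) study this restriction for nurse staffing. They show that the $c\mu$ rule loses its optimality, because capacity given to a queue that empties mid-shift is wasted.

Talpur and Sarhangian (2026) examine how the optimal fluid cost $v(\delta)$ varies with the shift length, or *review period*, $\delta$. They compute derivatives at regular points. They determine the signs of these derivatives when the period is long enough for all but the last class to clear within it. For shorter periods, their examples show that $v$ oscillates, so reviewing more often can be strictly worse.

This raises the question of *how much* worse. With many classes, one grid of review epochs may match every clearing time while a finer grid misses them all, and capacity wasted on one class delays every class below it. More generally, what can be guaranteed about replacing $\delta'$ by $\delta$ without knowing the system parameters? We answer this exactly for every ratio $\delta/\delta'$. The question is in the spirit of the bounds of Graham (1966) on scheduling anomalies and of Roughgarden and Tardos (2002) on selfish routing, which limit Braess's paradox.

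Related quantitative results compare discrete review with *continuous* control. Harrison (1998), Maglaras (2000), and Ata and Kumar (2005) prove asymptotic optimality of discrete-review policies. Jakobsen et al. (2019) and Zhong and Ouyang (2026) study the loss from piecewise constant actions as the period tends to zero. Fleischer and Sethuraman (2005) approximate fluid holding-cost problems on a grid that they are free to design. Here both grids are prescribed, neither need be fine, and neither need contain the other. To our knowledge, no sharp comparison of this kind was available, even for two classes.

The paper makes the following contributions.

- **The exact worst-case ratio.** For the finite-horizon $K$-class fluid model, we find the best constant $R(s)$ such that $v(s\delta)\le R(s)v(\delta)$ in every instance. We also find the best additive bound in terms of the initial holding-cost rate. No stability or regularity assumption is needed.
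- **Universal sensitivity bounds.** In this model, more frequent review never adds more than $9.56\%$ to the cost. Moreover, $\delta^{-2/3}v(\delta)$ is nonincreasing and $\delta^{\sqrt3-1}v(\delta)$ is nondecreasing.
- **A policy transfer.** The bounds are achieved by an explicit linear map from policies on one grid to policies on the other. It depends only on the two periods.
- **Networks.** For the infinite-horizon total cost, the bounds extend to fluid networks with routing and any compact convex capacity region, provided that service does not increase expected holding cost.

Section 2 describes the model and Section 3 states the main results. Section 4 constructs the transferred policy, Section 5 gives the extremal systems, and Section 6 treats networks. Section 7 concludes. The Appendix contains the proofs.

### 1.1. Notation

Vectors are bold, and vector inequalities are componentwise. Superscripts index classes and subscripts index periods. We write $z^+=\max(z,0)$. For $x\ge0$ and a bounded measurable drift $b$, the reflected path is
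$$
\Gamma(x,b)(t)=\max\Big\{x+\int_0^t b,\ \max_{0\le\tau\le t}\int_\tau^t b\Big\}.
$$
It is the smallest nonnegative function of the form $x+\int_0^tb+Y(t)$ with $Y$ nondecreasing and $Y(0)=0$. The formula shows that $\Gamma$ is monotone, positively homogeneous, and subadditive in $(x,b)$.

## 2. Problem Description

We use the fluid model of Talpur and Sarhangian (2026). Class $k\in\{1,\dots,K\}$ has arrival rate $\lambda^k\ge0$, service rate $\mu^k>0$, holding-cost rate $h^k>0$, and initial content $x^k\ge0$. As in that paper, $h^1\mu^1>\dots>h^K\mu^K$.

A *$\delta$-policy* is a function $\mathbf u(t)$ with values in $\mathcal U=\{\mathbf u\ge\mathbf0:\sum_ku^k=1\}$ that is constant on each interval $[i\delta,(i+1)\delta)$. Class $k$ then follows $x^k(\cdot)=\Gamma(x^k,\lambda^k-\mu^ku^k)$. For a horizon $T<\infty$, the value function is
$$
v(\delta)=\min_{\delta\text{-policies}}\int_0^T\mathbf h^\top\mathbf x(t)\,dt .
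$$

We need one structural property of optimal policies. It follows from the priority structure in Theorem 1 of Talpur and Sarhangian (2026), which we reprove in the Appendix for completeness.

**Proposition 1.** *For every $\delta>0$ there is an optimal policy such that, when its last allocation is continued beyond $T$, the sequence $x^k(j\delta)/j$, $j\ge1$, is nonincreasing for every class $k$.*

## 3. Worst-Case Sensitivity

For $s>0$, let
$$
n=\lfloor1/s\rfloor,\qquad \theta=1-ns\in[0,s).
$$
If $\theta=0$, set $R(s)=1$. Otherwise define
$$
\kappa(\gamma)=1+\theta^2\,\frac{(n+1)s-\gamma}{\gamma-ns},\qquad 1\le\gamma\le(n+1)s. \tag{1}
$$
This function is convex and decreases strictly from $1+\theta(s-\theta)$ to $1$. Hence the equation
$$
\kappa(\gamma)=\gamma^2 \tag{2}
$$
has a unique root $\gamma(s)\in(1,(n+1)s)$. We set $R(s)=\gamma(s)^2$. For $s>1$ we have $n=0$ and $\kappa(\gamma)=s/\gamma$, so $R(s)=s^{2/3}$.

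**Theorem 1.** *Let $\delta,\delta'>0$ and $s=\delta/\delta'$. In every instance of the model of Section 2,*
$$
v(\delta)\le R(s)\,v(\delta'), \tag{3}
$$
$$
v(\delta)\le v(\delta')+\tfrac12\,\theta(s-\theta)\,\delta'\,\mathbf h^\top\mathbf x. \tag{4}
$$
*For each $s$, neither $R(s)$ nor $\theta(s-\theta)$ can be replaced by a smaller number, even when $K=2$.*

Maximizing $R$ over $s\le1$ gives the largest possible harm from more frequent review.

**Corollary 1.** *Let $\gamma_*=1.04668\ldots$ be the positive root of*
$$
83\gamma^3-49\gamma^2-32\gamma-8=0 .
$$
*If $\delta\le\delta'$, then $v(\delta)\le\gamma_*^2\,v(\delta')$. The constant $\gamma_*^2=1.09555\ldots$ is best possible.*

Letting $s\to1$ gives first-order bounds, which also control $v$ across its kinks.

**Corollary 2.** *In every instance of the model:*

1. $|v(\delta)-v(\delta')|\le\frac12\,\mathbf h^\top\mathbf x\,|\delta-\delta'|$;
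2. $\delta^{-2/3}v(\delta)$ *is nonincreasing;*
3. $\delta^{\sqrt3-1}v(\delta)$ *is nondecreasing.*

*None of the constants $1/2$, $2/3$, and $\sqrt3-1$ can be reduced.*

Thus, wherever $v$ is positive and differentiable,
$$
1-\sqrt3\ \le\ \frac{\delta\,v'(\delta)}{v(\delta)}\ \le\ \frac23 .
$$
The Lipschitz constant involves neither the horizon nor the load, although the effect of wasted capacity can last until time $T$.

**Numerical illustration.** Solving (2) gives the following rounded values. The maximum over $s\le1$ occurs at $s\approx0.745$.

| $s$ | $2/5$ | $1/2$ | $2/3$ | $3/4$ | $9/10$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|---|---|---|---|
| $R(s)$ | 1.034 | 1 | 1.086 | 1.096 | 1.060 | 1 | 1.310 | 1.587 |

Moving from 12-hour to 8-hour shifts multiplies the optimal fluid cost by a number between $0.763$ and $1.087$, whatever the parameters. Halving the cost requires reviewing at least $2^{3/2}\approx2.83$ times as often.

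## 4. Transferring a Policy Between Review Periods

Choose the time unit so that $\delta'=1$ and $\delta=s$. If $\theta=0$, every $1$-policy is an $s$-policy, so assume $\theta>0$.

Fix a *stretch* $\gamma\in[1,(n+1)s)$ and put $p=(\gamma-ns)/s\in(0,1)$. Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(p)$ variables, and define
$$
L_j=s(n+\xi_j),\qquad S_j=L_1+\dots+L_j,\qquad \pi_j(t)=\mathbb P(S_{j-1}\le t<S_j),
$$
with $S_0=0$. Each $L_j$ has mean $\gamma$. Given a $1$-policy with allocations $\mathbf u_1,\mathbf u_2,\dots$, set
$$
\bar{\mathbf u}(t)=\sum_{j\ge1}\pi_j(t)\,\mathbf u_j. \tag{5}
$$
The weights sum to one. They are constant on each $[is,(i+1)s)$ because $S_j\in s\mathbb Z$. Hence $\bar{\mathbf u}$ is a deterministic $s$-policy.

Stretching time and averaging controls are familiar tools for flows over time (Fleischer and Skutella 2007). The additional ingredient in (5) is that the period *lengths* are rounded independently. Every period then contributes the same variance, wherever it falls relative to the new grid. As a result, the rounding loss while a queue drains is offset by a gain while it was building up. Only the fluid present at time zero has no such offset.

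**Proposition 2.** *Let $x\ge0$, and let $b$ be a bounded drift equal to $b_j$ on $[j-1,j)$. Put $y=\Gamma(x,b)$ and $\bar y=\Gamma(x,\sum_j\pi_jb_j)$. Suppose that $y(j)/j$, $j\ge1$, is nonincreasing. Then for every $T<\infty$ there is $a\in[0,x/2]$ such that*
$$
\int_0^T\bar y\ \le\ \kappa(\gamma)\,a+\gamma^2\Big(\int_0^Ty-a\Big). \tag{6}
$$

A larger stretch clears the initial fluid sooner, which lowers $\kappa(\gamma)$. It also postpones later allocations, which costs the factor $\gamma^2$. Equation (2) balances the two effects and yields (3). Taking $\gamma=1$ yields (4).

## 5. The Two-Class Case

The same trade-off occurs in a two-class system. For $\beta>0$ and small $\varepsilon>0$, let
$$
\boldsymbol\mu=(1,1),\quad \boldsymbol\lambda=(0,1-\varepsilon),\quad \mathbf x=(1,0),\quad \mathbf h=(1,\beta\varepsilon),\quad T\in[\varepsilon^{-2},\infty], \tag{7}
$$
and denote the value function by $v_\varepsilon$.

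With period $1$, class 1 can be emptied exactly at the first review. With period $s$ and $\theta>0$, the controller must either clear class 1 more slowly or waste capacity. Wasted capacity creates a backlog in class 2, which drains only at rate $\varepsilon$.

**Proposition 3.** *Assume $\theta>0$. Then $v_\varepsilon(1)\le(1+\beta)/2$, and*
$$
\liminf_{\varepsilon\downarrow0}v_\varepsilon(s)\ \ge\ \frac12\min_{1\le g\le(n+1)s}\big[\kappa(g)+\beta g^2\big]. \tag{8}
$$

Suitable choices of $\beta$ give both sharpness claims in Theorem 1. For finite $T$ the value is continuous in $\boldsymbol\lambda$ and $\mathbf x$, so requiring these to be strictly positive does not change the constants.

## 6. Fluid Networks

Now suppose that a fraction $P_{kl}$ of the fluid served in class $k$ joins class $l$. The matrix $P$ is substochastic with spectral radius less than one, and we put $A=I-P^\top$. At each review, the controller selects a vector $\mathbf m$ of service capacities from a nonempty compact convex set $\mathcal M\subset\mathbb R_+^K$. The state satisfies
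$$
\mathbf x(t)=\mathbf x+\int_0^t\big(\boldsymbol\lambda-A\mathbf m(\tau)\big)\,d\tau+A\mathbf Y(t)\ \ge\ \mathbf0. \tag{9}
$$
The cumulative unused capacity $Y^k$ is nondecreasing, starts at zero, and increases only when $x^k(t)=0$.

This Skorokhod problem has a unique solution, which is Lipschitz in $t$. Moreover, $\mathbf Y$ is the componentwise smallest nondecreasing function starting at zero that keeps (9) nonnegative (Harrison and Reiman 1981; Chen and Yao 2001, Section 7.2).

Let $v_\infty(\delta)\in[0,\infty]$ be the infimum of $\int_0^\infty\mathbf h^\top\mathbf x(t)\,dt$ over $\delta$-policies.

**Theorem 2.** *If $\mathbf h\ge P\mathbf h$, then $v_\infty$ satisfies (3) and (4), and both constants are best possible for every $s$. If $v_\infty$ is finite for one review period, then it is finite for all of them and satisfies the bounds of Corollaries 1 and 2.*

The condition $\mathbf h\ge P\mathbf h$ holds when the cost is the total number of jobs, or the total remaining work, in any open multiclass network. It holds for all positive costs when $P=0$, which covers parallel-server systems and input-queued switches. The proof uses no structure of the optimal policy.

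## 7. Conclusions

The fluid cost can oscillate in the review period, but one explicit function $R$ limits every change. Two classes suffice to approach this limit, so additional classes do not make the worst case worse. Neither does routing, under the assumptions of Theorem 2.

We have not settled whether the bounds hold for networks over a finite horizon, or when $\mathbf h\ge P\mathbf h$ fails. Our results also make no claim about the stochastic system at a fixed scale.

## Appendix. Proofs

### A.1. Proof of Proposition 1

Take $\delta=1$, and write $N=\lceil T\rceil$ and $\rho^k=\lambda^k/\mu^k$. Optimal policies exist by compactness. Each of them has the following priority property.

**(P)** If class $k$ receives positive capacity in period $i\le N$, then every class $l<k$ is empty at the end of that period.

Suppose instead that some $l<k$ is nonempty at the end of period $i$. Move a small amount $\varepsilon$ of capacity from $k$ to $l$ in that period. If class $l$ receives capacity in a later period, let $i'$ be the first such period, and let $\sigma>0$ be the time for which $l$ stays nonempty within it. In period $i'$, move $\varepsilon/\sigma$ from $l$ back to $k$.

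Let $D(t)$ start at zero, rise at rate $\varepsilon$ during period $i$, and then stay constant. If $i'$ exists, let $D$ fall to zero during the first $\sigma$ time units of that period and remain there. For small $\varepsilon$, the path of class $l$ decreases by exactly $\mu^lD$. By minimality of reflection, the path of class $k$ increases by at most $\mu^kD$. Since $h^l\mu^l>h^k\mu^k$, the cost strictly decreases. This proves (P).

Now modify an optimal policy as follows. Whenever a class $l<K$ starts a period empty and receives more than $\rho^l$, give the excess to class $K$. The paths of classes $l<K$ do not change, and the path of class $K$ does not increase. The policy remains optimal, so it satisfies (P). We claim that
$$
u_j^k<\rho^k\quad\Longrightarrow\quad u_i^k\le u_j^k\ \text{ for all }i<j. \tag{10}
$$

Since $\mathbf u_j=\mathbf u_N$ for $j>N$, we may assume $j\le N$. We may also assume $u_i^k>0$. By (P), all classes $l<k$ end period $i$ empty, so each received at least $\rho^l$. Hence
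$$
0<u_i^k\le c:=1-\sum_{l<k}\rho^l .
$$
In the next period each class $l<k$ receives at most $\rho^l$, so some class with index at least $k$ receives capacity. By (P), every class $l<k$ again ends the period empty, and therefore receives exactly $\rho^l$. By induction, this also holds in period $j$.

Class $k$ is nonempty at the end of period $j$ because $u_j^k<\rho^k$. By (P), no class with a larger index is served in that period. Thus $u_j^k=c\ge u_i^k$, which proves (10).

Write $b_j=\lambda^k-\mu^ku_j^k$ and $y_j=x^k(j)$, and let $j\ge2$. If $b_j\le0$, then $y_j\le y_{j-1}$. If $b_j>0$, then (10) gives $y_{j-1}\ge(j-1)b_j$, so
$$
y_j=y_{j-1}+b_j\le \frac{j}{j-1}\,y_{j-1}.
$$
In both cases $y_j/j\le y_{j-1}/(j-1)$. ∎

### A.2. Proof of Proposition 2

We bound two elementary paths and then decompose a general path. Let $L$ have the law of $L_1$, and put
$$
C(t)=\mathbb E\min(t^+,L).
$$
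This function has slope $1$ on $[0,ns]$ and slope $p$ on $[ns,(n+1)s]$, and it equals $\gamma$ thereafter. For $f\ge0$ with $f(\gamma)=0$, substitution gives
$$
\int_0^\infty f(C(t))\,dt=\int_0^\gamma f+\Big(\frac1p-1\Big)\int_{ns}^\gamma f. \tag{11}
$$
Note also that $\kappa(\gamma)=1+\theta^2(1/p-1)$.

**Lemma 1 (Initial fluid).** *Let $f\ge0$ be convex on $[0,1]$ and zero on $[1,\infty)$. Then*
$$
\int_0^\infty f(C(t))\,dt\le\kappa(\gamma)\int_0^\infty f,
$$
*with equality for $f(t)=(1-t)^+$. If $f(t)=(1-t/\phi)^+$ with $0<\phi\le1$, the inequality also holds with both integrals restricted to $[0,T]$.*

*Proof.* Convexity gives $f(1-\theta w)\le\theta f(1-w)$ for $w\in[0,1]$. Hence $\int_{1-\theta}^1f\le\theta^2\int_0^1f$, with equality when $f$ is linear on $[0,1]$. Since $ns=1-\theta$, the first claim follows from (11).

The last claim is immediate for $T\ge\phi$. On $[0,\phi)$, the ratio
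$$
\frac{f(C(t))}{f(t)}=1+\frac{t-C(t)}{\phi-t}
$$
is nondecreasing. The ratio of the two integrals over $[0,T]$ is therefore nondecreasing for $T\le\phi$, and it is at most $\kappa(\gamma)$ at $T=\phi$. ∎

**Lemma 2 (Rounding error).** *Fix $H\ge0$. Let $Q(z)=\frac12((H-z)^+)^2$ and $d(X)=\mathbb EQ(X)-Q(\mathbb EX)$. For $m\ge1$ and $0<\phi\le1$,*
$$
m\,d(S_m+\phi L_{m+1})\le(m+\phi)\,d(S_m).
$$

*Proof.* We interpolate between each variable and its mean. For $r\in[0,1]$, let
$$
L_j(r)=\gamma+rs(\xi_j-p)\ge0,\qquad S_m(r)=\sum_{j\le m}L_j(r).
$$
Let $W$ be $S_m(r)$ with $\xi_1$ replaced by $0$, so that $W\le S_m(r)$. We use the identities
$$
\mathbb E[(\xi_j-p)g(\xi_j)]=p(1-p)\big(g(1)-g(0)\big),\qquad Q'(z+w)-Q'(z)=\min\{w,(H-z)^+\},
$$
the second for $w\ge0$. By symmetry in $\xi_1,\dots,\xi_m$,
$$
\frac{d}{dr}\mathbb EQ(S_m(r))=m\,\psi(r),\qquad \psi(r):=sp(1-p)\,\mathbb E\min\{rs,(H-W)^+\}.
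$$

Differentiate $\mathbb EQ(S_m(r)+\phi L_{m+1}(r))$ in the same way. Each of $\xi_1,\dots,\xi_m$ contributes at most $\psi(r)$, because $W$ is replaced by $W+\phi L_{m+1}(r)\ge W$. The contribution of $\xi_{m+1}$ is
$$
\phi sp(1-p)\,\mathbb E\min\big\{\phi rs,\ \big(H-S_m(r)-\phi(\gamma-rsp)\big)^+\big\}\le\phi\,\psi(r).
$$
The derivative is thus at most $(m+\phi)\psi(r)$. Integrating over $r\in[0,1]$ proves the lemma. ∎

**Lemma 3 (Build-up and clearing).** *Let $m\ge1$ and $0<\phi\le1$. Suppose that $x=0$, that $b_j=1$ for $j\le m$, that $b_{m+1}=-m/\phi$, and that $b_j=0$ afterwards. Then $\int_0^T\bar y\le\gamma^2\int_0^Ty$ for all $T$.*

*Proof.* The transferred drift is
$$
\bar b(t)=(1+m/\phi)\,\mathbb P(S_m>t)-(m/\phi)\,\mathbb P(S_{m+1}>t).
$$
Put $G(t)=\int_0^t\bar b$ and $F(i)=\mathbb P(S_m>is)$ for $i\in\mathbb Z$. For $t\in[is,(i+1)s)$, the two probabilities above are $F(i)$ and $(1-p)F(i-n)+pF(i-n-1)$.

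The sequence $F$ is a shifted binomial tail, so it is log-concave. Hence, for each $l\ge0$, the ratio $F(i-l)/F(i)$ is nondecreasing in $i$ while $F(i)>0$. When $F(i)=0$, we have $\bar b\le0$. It follows that $\bar b$ is positive on a possibly empty initial interval and nonpositive afterwards. Therefore $\bar y=G^+$, and
$$
\int_0^T\bar y=\int_0^HG\qquad\text{for some }H\in[0,T].
$$

Let $S'=S_m+\phi L_{m+1}$. Since $S'\le S_{m+1}$,
$$
G(t)\le\mathbb E\big[t-(1+m/\phi)(t-S_m)^++(m/\phi)(t-S')^+\big].
$$
The stretched path $Z(t)=\gamma\,y(t/\gamma)\ge0$ is the same expression with the random times replaced by their means:
$$
Z(t)=t-(1+m/\phi)(t-\gamma m)^++(m/\phi)\big(t-\gamma(m+\phi)\big)^+ .
$$
Because $\int_0^H(t-z)^+dt=Q(z)$ for $z\ge0$, Lemma 2 yields
$$
\int_0^H(G-Z)\le\frac{m\,d(S')-(m+\phi)\,d(S_m)}{\phi}\le0 .
$$
Using $\gamma\ge1$, we conclude that
$$
\int_0^T\bar y\le\int_0^TZ=\gamma^2\int_0^{T/\gamma}y\le\gamma^2\int_0^Ty .\qquad∎
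$$

*Proof of Proposition 2.* Write $y_j=y(j)$, $q_j=y_j/j$, and $q_\infty=\lim_jq_j$. For $m\ge0$, let $\phi_m=y_m/(-b_{m+1})\in(0,1]$ if $y_m>0=y_{m+1}$, and let $\phi_m=1$ otherwise. Consider the following inputs, each with a nonnegative weight.

- With weight $x$: initial content $1$, drift $-1/\phi_0$ in period 1, and drift zero afterwards.
- With weight $q_m-q_{m+1}$, for each $m\ge1$: the input of Lemma 3 with parameters $(m,\phi_m)$.
- With weight $q_\infty$: initial content $0$ and constant drift $1$.

The weighted initial contents sum to $x$. The weighted drifts sum to $q_1-x/\phi_0$ in period 1, and to
$$
q_j-(j-1)(q_{j-1}-q_j)/\phi_{j-1}
$$
in period $j\ge2$. In each period this sum equals $b_j$, unless $y_{j-1}=y_j=0$. In that case it equals $0\ge b_j$.

The weighted reflected paths sum exactly to $y$. If $y_j>0$, they are all linear in period $j$, and their sum has endpoint values $y_{j-1}$ and $y_j$. If $y_j=0$, only the input that clears in period $j$ can contribute there, and its weighted path is $y$.

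The weighted sums of absolute drifts are bounded uniformly in $j$, so the linear map (5) can be applied term by term. By monotonicity and subadditivity of $\Gamma$, the path $\bar y$ is at most the weighted sum of the transferred paths.

The first transferred path is $(1-C(t)/\phi_0)^+$, so Lemma 1 bounds its cost ratio by $\kappa(\gamma)$. Lemma 3 bounds the ratio for inputs of the second kind by $\gamma^2$. The last input is unchanged by the transfer. This gives (6) with
$$
a=x\int_0^T(1-t/\phi_0)^+dt\le x/2.\qquad∎
$$

### A.3. Proof of Proposition 3

Serving class 1 during $[0,1)$ and class 2 afterwards costs at most $\frac12+\frac12\beta(1-\varepsilon)$. This proves the first claim.

For an $s$-policy, let $M_\varepsilon(t)=\int_0^tu^1$. Then
$$
x^1(t)=(1-M_\varepsilon(t))^+,\qquad x^2(t)\ge(M_\varepsilon(t)-\varepsilon t)^+ .
$$
Take $\varepsilon$-optimal policies along a sequence attaining the lower limit in (8). Pass to a subsequence along which the allocation in each period converges. Let $M(t)$ be the limiting cumulative allocation, with total $M_\infty\in[0,\infty]$.

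For every $\tau>0$, monotonicity gives $\liminf M_\varepsilon(\tau/\varepsilon)\ge M_\infty$. Substitute $\tau=\varepsilon t$ in the class-2 cost. Since $\varepsilon T\to\infty$, Fatou's lemma gives
$$
\liminf v_\varepsilon(s)\ge\int_0^\infty(1-M(t))^+dt+\tfrac12\beta M_\infty^2 .
$$

If $M_\infty<1$, the integral is infinite. Otherwise put $g=\min\{M_\infty,(n+1)s\}$. We have $M(t)\le t$ and $M((n+1)s)\le g$, and $M$ is linear on $[ns,(n+1)s]$. On $[0,(n+1)s]$, it therefore lies below the function $C$ of Section A.2 with $\gamma=g$.

By the equality case of Lemma 1, which also holds when $p=1$, the integral is at least $\kappa(g)/2$. Since $M_\infty\ge g$, this proves (8). ∎

### A.4. Proof of Theorem 1

Rescale time so that $\delta'=1$. This replaces $\mathbf h$ by $\delta'\mathbf h$.

If $\theta=0$, then $v(s)\le v(1)$ because the grids are nested. Equality holds in a two-class system with no arrivals and $\mathbf x=(1,0)$, so both constants are sharp.

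Let $\theta>0$. Apply (5) to the optimal policy of Proposition 1. Drifts are affine in the allocation, so Proposition 2 applies to every class.

- For $\gamma=\gamma(s)$, the right side of (6) equals $R(s)\int_0^Ty$.
- For $\gamma=1$, it is at most $\int_0^Ty+\theta(s-\theta)x/2$.

Multiplying by $h^k$ and summing over classes gives (3) and (4).

For sharpness, use the system (7) with $\beta=-\kappa'(\gamma)/(2\gamma)>0$. The convex function $\kappa(g)+\beta g^2$ is then minimized at $g=\gamma$. Taking $\gamma=\gamma(s)$ in Proposition 3 gives
$$
\liminf_{\varepsilon\downarrow0}\frac{v_\varepsilon(s)}{v_\varepsilon(1)}\ge\frac{\kappa(\gamma)+\beta\gamma^2}{1+\beta}=R(s).
$$
Taking $\gamma=1$ gives
$$
\liminf_{\varepsilon\downarrow0}\,[v_\varepsilon(s)-v_\varepsilon(1)]\ge\tfrac12\theta(s-\theta),
$$
and $\mathbf h^\top\mathbf x=1$ in this system. ∎

### A.5. Proofs of Corollaries 1 and 2

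*Proof of Corollary 1.* For $n\ge1$ and $\theta>0$,
$$
1<R(s)\le\kappa(1)=1+(1-ns)\big((n+1)s-1\big)\le1+\frac1{4n(n+1)}. \tag{12}
$$
At $s=3/4$ we have $\kappa(1.04)>1.04^2$, so $R(3/4)>1.08>1+1/24$. It therefore suffices to consider $n=1$, that is, $s=1-\theta$ with $0<\theta<1/2$. Equation (2) becomes
$$
\Phi(\theta,\gamma):=2\theta^3+(\gamma-2)\theta^2+(\gamma^2-1)\theta+(\gamma^2-1)(\gamma-1)=0 .
$$
Since $\partial\Phi/\partial\gamma>0$ for $\gamma>1$, the root is a smooth function of $\theta$. By (12), it tends to $1$ at both ends of the interval. It therefore has an interior maximum, at which $\Phi=\partial\Phi/\partial\theta=0$.

At that point the discriminant of $\Phi$, as a cubic in $\theta$, vanishes. The discriminant equals
$$
-(\gamma^2-1)(\gamma-1)\,(83\gamma^3-49\gamma^2-32\gamma-8).
$$
By Descartes' rule of signs, the last factor has exactly one positive root. Since the maximum exceeds $1$, it equals $\gamma_*$. Theorem 1 gives both the bound and its sharpness. ∎

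*Proof of Corollary 2.* If $s\le1$, then $\theta\le1-s$ and $s-\theta\le1$. If $s>1$, then $\theta(s-\theta)=s-1$. Hence $\theta(s-\theta)\le|s-1|$ for all $s$, with equality for $s>1$. Part 1 and its sharpness follow from (4) and its sharpness. Part 2 and its sharpness follow in the same way from $R(s)=s^{2/3}$ for $s>1$.

For part 3, let $s=1-\varepsilon$ with $\varepsilon$ small, and write $\gamma(s)=1+\varepsilon z$. By (12), $0<z\le1/2$. Equation (2) reads
$$
z(2+\varepsilon z)(1+z)=1-2\varepsilon-\varepsilon z .
$$
Thus $z\to(\sqrt3-1)/2$, and
$$
R(1-\varepsilon)=1+(\sqrt3-1)\varepsilon+o(\varepsilon).
$$
By (3), $\delta v'(\delta)\ge-(\sqrt3-1)v(\delta)$ wherever $v'$ exists. Since $v$ is Lipschitz, part 3 follows.

Finally, suppose that $\delta^\alpha v(\delta)$ is nondecreasing in every instance. The sharpness of (3) gives $R(1-\varepsilon)\le(1-\varepsilon)^{-\alpha}$, and so $\alpha\ge\sqrt3-1$. ∎

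### A.6. Proof of Theorem 2

Take $\delta'=1$ and assume $\theta>0$, since the case $\theta=0$ is as in Section A.4. Fix a $1$-policy $(\mathbf m_j)$ of finite cost. Let $\mathbf y$ be its path, and write $\mathbf y_j=\mathbf y(j)$ and $\mathbf b_j=\boldsymbol\lambda-A\mathbf m_j$. The transferred policy $\sum_j\pi_j\mathbf m_j$ has drift $\bar{\mathbf b}=\sum_j\pi_j\mathbf b_j$. Denote its path by $\bar{\mathbf y}$.

**Step 1: A comparison principle.** Let $\mathcal C=A\mathbb R_+^K$. This closed convex cone contains $\mathbb R_+^K$, because $A^{-1}\ge0$. Suppose that $\mathbf z$ is locally Lipschitz and satisfies
$$
\mathbf z(0)=\mathbf x,\qquad \mathbf z\ge\mathbf0,\qquad \mathbf z'\in\bar{\mathbf b}+\mathcal C\ \text{ a.e.} \tag{13}
$$
By minimality of the unused capacity in (9), $\mathbf z(t)-\bar{\mathbf y}(t)\in\mathcal C$. Since $A^\top\mathbf h=\mathbf h-P\mathbf h\ge\mathbf0$, it follows that $\mathbf h^\top\bar{\mathbf y}\le\mathbf h^\top\mathbf z$. It remains to construct such a path $\mathbf z$ with small cost.

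**Step 2: The path within a period.** Within one period, replace $\mathbf Y$ on a subinterval by its chord. This replaces $\mathbf y$ by its chord, which is nonnegative. By minimality, $\mathbf Y$ lies below the chord. Hence each $Y^k$ is convex within each period, and so is $\mathbf h^\top\mathbf y$.

If $y_j^k>0$, then $Y^k$ is constant near the end of period $j$. Being convex and nondecreasing, it is constant throughout the period. Then $y^k$ is an affine function minus $\sum_lP_{lk}Y^l$, so it is concave on that period.

Define $\mathbf e_j(\tau)=\mathbf y(j-1+\tau)-\tau\mathbf y_j$ for $\tau\in[0,1]$, and $\mathbf e_j(\tau)=\mathbf0$ for $\tau>1$. The preceding facts give
$$
\mathbf e_j\ge\mathbf0,\qquad \mathbf e_j(0)=\mathbf y_{j-1},\qquad \mathbf h^\top\mathbf e_j\text{ is convex},\qquad \mathbf h^\top\mathbf e_j(\tau)\le(1-\tau)^+\mathbf h^\top\mathbf y_{j-1}. \tag{14}
$$
In period $j$ we have $\mathbf y'\in\mathbf b_j+\mathcal C$. Integrating gives $\mathbf y_j-\mathbf y_{j-1}\in\mathbf b_j+\mathcal C$, and hence also $\mathbf y_j\in\mathbf b_j+\mathcal C$. Therefore
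$$
\mathbf y_j+\mathbf e_j'(\tau)\in\mathbf b_j+\mathcal C\quad\text{for a.e. }\tau>0. \tag{15}
$$
The cost of the original policy is $a+\sum_{j\ge1}a_j$, where
$$
a=\int_0^1\mathbf h^\top\mathbf e_1\le\tfrac12\mathbf h^\top\mathbf x,\qquad a_j=\tfrac12\mathbf h^\top\mathbf y_j+\int_0^1\mathbf h^\top\mathbf e_{j+1}.
$$

**Step 3: The comparison path.** For $j\ge1$, let $\tilde{\mathbf e}_{j+1}=\mathbf e_{j+1}$ if $L_j>0$, and let $\tilde{\mathbf e}_{j+1}(\tau)=(1-\tau)^+\mathbf y_j$ if $L_j=0$. Both choices satisfy (15). Define
$$
\mathbf z(t)=\mathbf e_1(C(t))+\sum_{j\ge1}\mathbb E\Big[C(t-S_{j-1})\,\mathbf y_j+\gamma\,\tilde{\mathbf e}_{j+1}\big(C(t-S_j)/\gamma\big)-\gamma\,\mathbf y_j\Big]. \tag{16}
$$
The $j$th bracket vanishes when $t\le S_{j-1}$, so $\mathbf z(0)=\mathbf x$. For bounded $t$, the probability $\mathbb P(S_{j-1}\le t)$ decays geometrically in $j$, while $\mathbf y_j=O(j)$. Thus $\mathbf z$ is locally Lipschitz and can be differentiated term by term.

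In the derivative, the factor $C'(t-S_{j-1})\ge0$ multiplies a vector of the form (15). Moreover, $\mathbb E\,C'(t-S_{j-1})=\pi_j(t)$ for a.e. $t$. Hence $\mathbf z'\in\bar{\mathbf b}+\mathcal C$ a.e.

By independence, the $j$th summand of (16) equals $\mathbb E\,\mathbf w_j(t-S_{j-1})$, where
$$
\mathbf w_j(t)=\big(C(t)-\gamma\,\mathbb P(L\le t)\big)\mathbf y_j+\gamma\,\mathbb E\Big[\tilde{\mathbf e}_{j+1}\big(C(t-L_j)/\gamma\big)\mathbf 1_{\{L_j\le t\}}\Big].
$$
This function vanishes for $t<0$. We show that
$$
\mathbf w_j\ge\mathbf0,\qquad \int_0^\infty\mathbf h^\top\mathbf w_j\le\gamma^2a_j. \tag{17}
$$

*Case 1: $n\ge1$.* Here $L_j>0$ and $s\le1\le\gamma$. The second term of $\mathbf w_j$ is nonnegative by (14). The coefficient of $\mathbf y_j$ is nonnegative for $t<ns$ and zero for $t\ge(n+1)s$. Between these times it is at least
$$
ns-(1-p)\gamma=p(\gamma-s)\ge0 .
$$
Let $V=p(1-p)s^2$ be the variance of $L$. The integral of this coefficient is
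$$
\int_0^\infty\big(\gamma\,\mathbb P(L>t)-\mathbb E(L-t)^+\big)\,dt=\gamma^2-\tfrac12\mathbb EL^2=\tfrac12(\gamma^2-V).
$$
By (11), (14), and $1-ns/\gamma=ps/\gamma$, the cost of the second term is
$$
\gamma^2\int_0^1\mathbf h^\top\mathbf e_{j+1}+\gamma^2\Big(\frac1p-1\Big)\int_{ns/\gamma}^1\mathbf h^\top\mathbf e_{j+1}\ \le\ \gamma^2\int_0^1\mathbf h^\top\mathbf e_{j+1}+\tfrac12V\,\mathbf h^\top\mathbf y_j .
$$
The two terms involving $V$ cancel, which gives (17).

*Case 2: $n=0$.* Here $L_j\in\{0,s\}$, $\gamma=ps$, and $C(t)=pt$ on $[0,s]$. Direct substitution gives
$$
\mathbf w_j(t)=\begin{cases}p^2t\,\mathbf y_j,&0\le t\le s,\\ p\gamma\,\mathbf e_{j+1}(t/s-1),&t\ge s.\end{cases}
$$
This is nonnegative, and its cost is exactly $\gamma^2a_j$.

**Step 4: Conclusion.** By (14) and (17), the path $\mathbf z$ satisfies (13). Applying Lemma 1 to $f=\mathbf h^\top\mathbf e_1$ and summing (17) over $j$, we obtain
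$$
\int_0^\infty\mathbf h^\top\bar{\mathbf y}\ \le\ \kappa(\gamma)\,a+\gamma^2\sum_{j\ge1}a_j .
$$
Choose $\gamma=\gamma(s)$ or $\gamma=1$, and take the infimum over the original policy. This gives (3) and (4), respectively.

Sharpness follows as in Section A.4, because Proposition 3 allows $T=\infty$. Inequality (3) transfers finiteness from one review period to all others. The proofs of the bounds in Corollaries 1 and 2 use only (3) and (4), so they apply to $v_\infty$ as well. ∎
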